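# Counting Bands as Samples: A Sharp Threshold for Common Mechanism Regression on Large Matrix-Normal Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Common mechanism regression (CMR) learns one spectral filter from many river sites, each supplying $T$ labeled images with $B$ bands and $P$ pixels. We ask how much data this takes when every site has its own unknown band and pixel covariances, with no bound on their conditioning. We assume centered matrix-normal images, sites drawn independently from an arbitrary population, and Gaussian noise no stronger than the signal. If $TB\le P$, then in the worst case no number of sites allows one to beat a random guess. If $TB>P$ and $T\gtrsim\log B+B/P$, the minimax number of sites needed to find a filter that misses at most a fraction $\epsilon$ of the signal at an average new site is
$$\frac B\epsilon\left(1+\frac{BP}{T(TB-P)}\right),$$
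up to one logarithmic factor. Hence for $P\gtrsim B\log B$, exactly $\lfloor P/B\rfloor+1$ images per site are necessary and sufficient. This is a factor $B$ below the number of local parameters. Under the same conditions, a polynomial-time algorithm succeeds with a larger number of sites, bounded by a polynomial in $B/\epsilon$.

## 1 Introduction

Flood warnings depend on knowing how much water a river carries, and most rivers have no gauge. Satellites observe these rivers, but even a gauged site yields only a short record of images paired with discharge. Learning from such records requires sharing information between sites.

Gigi et al. [1] proposed common mechanism regression for this purpose. A filter $w$, common to all sites, combines the bands of an image $X$. A local vector $v$ then combines the pixels and predicts $w^\top Xv$. For isotropic Gaussian images they showed that a spectral method recovers $w$. They also observed that this remains possible when $T<P$, where the local vectors cannot be recovered.

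The images of different rivers, however, have different statistics. Terrain changes the correlations between bands, and neighboring pixels can be almost collinear. With band covariance $\Gamma$ and pixel covariance $\Delta$, the moment used by the spectral method is $\mathbb E[yX]=\Gamma wv^\top\Delta$. It points along $\Gamma w$, which varies between sites, and it can be negligible when $\Delta$ is ill-conditioned. Least squares residuals do not help when $T\le P$, because almost every filter then fits the labels exactly. How short can the records be if a method is to work across such sites?

Earlier work leaves this open. The closest result [2] treats matrix-normal images and filters of any rank. It requires a band covariance common to all sites, and its sample bound has a constant depending on all the covariances. In the wider theory of shared representations [3], the algorithms of [4, 5] assume isotropic features. The task-specific designs in [6] and in the linear model of [7] are handled by inverting each task's empirical covariance, which for vectorized images needs $T\ge BP$. For a single regression, Kong and Valiant [8] show that even detecting a signal takes a number of samples linear in the dimension when the covariance is unrestricted. Sample thresholds and bounds free of condition numbers are known for estimating a matrix-normal covariance itself [9, 10].

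We show that for matrix-normal images with $P\gtrsim B\log B$, the filter can be learned uniformly over all covariances if and only if $TB>P$. Each band of each image counts as one sample, although an image carries only one label. Under the same assumptions we determine the required number of sites up to a logarithm, all the way down to $TB=P+1$, and give a polynomial-time algorithm that reaches this threshold with more sites. The gain of a factor $B$ comes from the separable covariance: without it, $T>P$ is necessary.

The main ingredient is a statistic of one site whose mean is exactly a positive multiple of a projector onto $w$. It exists as soon as the $TB$ rows of the images satisfy one linear relation, and its variance in the site's own geometry is bounded independently of both covariances.

Several tools come from elsewhere. Our preliminary covariance estimate is a sample-split variant of the flip-flop iteration [11]. Deleting the diagonal of a hat matrix is familiar from jackknife instrumental variables [12]. We pool sites by a median-of-means tournament [13], analyzed through VC dimension as in [14]. The efficient method combines Tyler's reweighting [15] with a determinant potential of the kind used in [16, 17]. The lower bounds use nearly invariant priors, as in the Hunt–Stein theorem; random ill-conditioned covariances also serve to hide information in [8, 9].

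## 2 Common Mechanism Regression (CMR) with Site-Specific Covariances

Throughout, $B\ge2$, and $C,c$ are positive absolute constants that may change between occurrences. We write $\kappa(\cdot)$ for the condition number, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\|\cdot\|$ for the Euclidean or operator norm.

### 2.1 Model

A site is a tuple $(\Gamma,\Delta,v,\sigma)$, with positive definite $\Gamma\in\mathbb R^{B\times B}$ and $\Delta\in\mathbb R^{P\times P}$, nonzero $v\in\mathbb R^P$, and $\sigma\ge0$. Its data are
$$X_t=\Gamma^{1/2}Z_t\Delta^{1/2},\qquad y_t=w^\top X_tv+\sigma\xi_t,\qquad t=1,\dots,T,$$
where $w\neq0$ and all entries of the $Z_t$ and $\xi_t$ are independent standard normal variables.

We observe the data of $I$ sites drawn independently from an unknown distribution $\pi$. The only restriction on $\pi$ is that $\sigma^2\le(w^\top\Gamma w)(v^\top\Delta v)$ almost surely, that is, the noise variance is at most the signal variance.

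The loss of a filter $u\ne0$ is
$$\ell(u)=\mathbb E_\pi\left[1-\frac{(u^\top\Gamma w)^2}{(u^\top\Gamma u)(w^\top\Gamma w)}\right]
=\mathbb E_\pi\left[\min_{v'}\frac{\mathbb E_X(w^\top Xv-u^\top Xv')^2}{\mathbb E_X(w^\top Xv)^2}\right].$$
This is the average fraction of the signal at a new site that is lost by using $u$ in place of $w$. When $\Gamma=\mathrm{Id}$ it is the squared sine of the angle between them.

Let $I^*(\epsilon)$ be the least $I$ for which some estimator satisfies $\mathbb P(\ell(\hat w)\le\epsilon)\ge0.9$ for every admissible $(w,\pi)$. For $TB>P$ put
$$V=1+\frac{BP}{T(TB-P)}\le1+B^2 .$$
Our upper bounds assume, for a large absolute constant $C_0$, that
$$TB>P\qquad\text{and}\qquad T\ge C_0(\log B+B/P).\tag{1}$$

### 2.2 Estimators

Each site computes a $B\times B$ matrix $N$ in three steps.

**Step 1.** Lemma 4 below turns $\tau\le C(\log B+B/P)$ images into an estimate of $\Gamma$ up to scale. Reserve $T_0=3\tau+5$ samples; we choose $C_0$ so that $T\ge6T_0$. From three disjoint batches compute estimates $\hat\Gamma_1,\hat\Gamma_2,\hat\Gamma_3$. Let $\hat s$ be the mean of $y_t^2$ over the other five reserved samples.

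**Step 2.** If $P\ge2T_0B$, let the columns of $F$ be a basis of the common kernel of the reserved images, which has dimension $P'=P-T_0B$. Otherwise let $F=\mathrm{Id}$ and $P'=P$. Replace each of the $T'=T-T_0$ remaining images by $X_t'=X_tF$.

In the first case $T'B-P'=TB-P$. This is why reserving samples does not move the threshold.

**Step 3.** Put $n=T'B$ and stack the $X'_t$ into an $n\times P'$ matrix $\mathbf X$. With $\Omega=\mathrm{Id}_{T'}\otimes\hat\Gamma_1^{-1}$, set
$$K=\Omega\mathbf X(\mathbf X^\top\Omega\mathbf X)^{-1}\mathbf X^\top,\qquad M=\sum_{s\ne t}y_sy_tK_{st},$$
where the $K_{st}$ are the $B\times B$ blocks of $K$. Finally, let
$$N=\frac1{\alpha\hat s}\left[\frac1{\lambda_0}\Big(M-\frac{\operatorname{tr}M}B\mathrm{Id}\Big)+\frac1{\lambda_1}\frac{\operatorname{tr}M}B\mathrm{Id}\right],\qquad
\alpha=\frac{T'(T'-1)(n-P')}{(n-1)(n+2)}.\tag{2}$$
The numbers $\lambda_0,\lambda_1\in[1/2,2]$ depend only on $(B,P,T)$ and are defined in Section 3.3.

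We pool the sites in one of two ways.

**Tournament.** Each site gives a filter $u$ the score
$$f(u)=\frac{u^\top\hat\Gamma_2Nu}{u^\top\hat\Gamma_2u}.$$
Split the sites into an odd number of groups of size $k=\lceil CV/\epsilon\rceil$, and let $\bar f_j$ be the average score in group $j$. Output any $\hat w\neq0$ satisfying
$$\operatorname{median}_j\big[\bar f_j(u)-\bar f_j(\hat w)\big]\le\epsilon/64\quad\text{for all }u\ne0,\tag{3}$$
or an arbitrary filter if there is none.

**Reweighting.** Let $L$ be the symmetric part of $\hat\Gamma_3\big((\operatorname{tr}N)\mathrm{Id}-N\big)$, and define
$$\widehat{\mathcal H}(W)=\frac1I\sum_{i=1}^I\frac{L_i}{\langle\hat\Gamma_{2,i},W\rangle}.$$
Put $\delta=c\epsilon^2/B$ and $W_0=\mathrm{Id}$. If $\langle\widehat{\mathcal H}(W_k),W_k\rangle\le9B\delta$, stop and output $\hat w\sim\mathcal N(0,W_k)$. Otherwise continue with
$$W_{k+1}^{-1}=(1+\delta)W_k^{-1}+\widehat{\mathcal H}(W_k).$$

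### 2.3 Guarantees

**Theorem 1.** *In the model of Section 2.1, let $0<\epsilon\le1/13$.*

*(i) If $TB\le P$, then for every $I$ and every estimator, $\sup_{w,\pi}\mathbb E\,\ell(\hat w)\ge1-1/B$. This holds even with $\Gamma=\mathrm{Id}$ and $\sigma=0$ at all sites. In particular $I^*(\epsilon)=\infty$.*

*(ii) If $TB>P$, then $I^*(\epsilon)\ge c\,BV/\epsilon$.*

*(iii) Under (1), the tournament gives $I^*(\epsilon)\le C\,(BV/\epsilon)\log(V/\epsilon)$.*

**Theorem 2.** *Assume (1), $0<\epsilon<1$ and $I\ge CB^6V/\epsilon^4$. For every admissible $(w,\pi)$, with probability at least $0.9$, reweighting returns a filter with $\ell(\hat w)\le\epsilon$ in*
$$\mathrm{poly}(I,B,P,T,1/\epsilon)\cdot\log\big(2\max_i\kappa(\Gamma_i)\big)$$
*operations. Real arithmetic, roots and Gaussian draws count as single operations.*

If $P\ge3C_0B\log B$, the second condition in (1) follows from the first, so the threshold $T=\lfloor P/B\rfloor+1$ is exact. Under (1) and up to the logarithm, $B^3/\epsilon$ sites are necessary and sufficient at $TB=P+1$, whatever the image size. For $TB\ge2P$ the number is $(B/\epsilon)(1+P/T^2)$.

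These are worst-case statements. The hard population in (i) depends on $I$, and narrower classes such as that of [2] can need fewer sites. Part (i) does show that the dependence on the site parameters in [2] cannot be removed when $TB\le P$.

Both upper bounds rest on the identity
$$\mathbb E[N\mid\text{site}]=\mu\,\frac{ww^\top\Gamma}{w^\top\Gamma w},\qquad\mu\ge\frac1{16}.$$
We first prove this identity together with a variance bound, and then show that the pooled statistics concentrate.

## 3 Analysis of a Single Site

Fix a site and assume (1). Moving a scalar between $\Gamma$ and $\Delta$ changes nothing, so take $\det\Gamma=1$. We may write $X_t=AZ_tD^\top$, where $A$ and $D$ are the lower triangular Cholesky factors of $\Gamma$ and $\Delta$. Since $N$ is unchanged by scaling the labels, we may also take
$$y_t=\rho\,a^\top Z_t\nu+\sqrt{1-\rho^2}\,\xi_t,\qquad a=\frac{A^\top w}{\|A^\top w\|},\quad\|\nu\|=1,\quad\rho^2\ge\tfrac12 .$$

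**Proposition 3.** *We have $\hat\Gamma_j=AG_jA^\top$ and $N=A^{-\top}\tilde NA^\top$, where $\tilde N,G_2,G_3$ are independent. Each $G_j$ has determinant one, has a law invariant under orthogonal conjugation, and satisfies $\mathbb E\kappa(G_j)^4\le2$. For some $\mu\ge1/16$ and every $U\in\mathbb R^{B\times B}$,*
$$\mathbb E\tilde N=\mu\,aa^\top,\qquad\mathbb E\langle U,\tilde N\rangle^2\le CV\|U\|_F^2 .$$

The rest of this section proves the proposition.

### 3.1 Estimating the band covariance

We alternate between bands and pixels, doubling the dimension at each stage. Let $d=\min(B,P)$, and let $j^*$ be the least positive even integer with $2^{j^*-1}\ge d$. Put $d_j=\min(2^j,d)$ for $0\le j<j^*$, and $d_{j^*}=B$.

Start from $S_0=1$. Stage $j$ takes $\tau_j=\lceil C_1(d_j+\log B)/d_{j-1}\rceil$ fresh images and computes
$$S_j=\sum_tY_tS_{j-1}^{-1}Y_t^\top .$$
Here $Y_t$ is the top left $d_j\times d_{j-1}$ corner of $X_t$ for even $j$, and of $X_t^\top$ for odd $j$. The output is $\hat\Gamma=S_{j^*}/(\det S_{j^*})^{1/B}$.

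Since $j^*\le4\log_2B$ and $\sum_j1/d_{j-1}\le4$, the total $\tau=\sum_j\tau_j$ is at most $CC_1(\log B+B/P)$.

**Lemma 4.** *We have $\hat\Gamma=AGA^\top$, where $G$ is a function of the first $d$ columns of the $Z_t$. It is unchanged when all $Z_t$ are multiplied on the right by the same invertible upper triangular matrix. Its determinant is one, and its law is invariant under orthogonal conjugation. For every $\eta\in(0,1)$, a large enough $C_1=C_1(\eta)$ gives $\mathbb E\kappa(G)^4\le1+\eta$.*

*Proof.* Let $A_j$ be the leading $d_j\times d_j$ block of $A$ for even $j$, and of $D$ for odd $j$. By triangularity, $Y_t=A_j\bar Z_tA_{j-1}^\top$, where $\bar Z_t$ is the corresponding corner of $Z_t$ or $Z_t^\top$. Hence
$$S_j=A_j\Sigma_jA_j^\top,\qquad\Sigma_j=\sum_t\bar Z_t\Sigma_{j-1}^{-1}\bar Z_t^\top .$$
The scalar $\Sigma_0$ cancels in $G=\Sigma_{j^*}/(\det\Sigma_{j^*})^{1/B}$. So $G$ is the output of the procedure applied to the $Z_t$. The calculation holds for every invertible lower triangular $D$, which proves the triangular invariance. Rotating the rows of the images in the last stage proves the orthogonal invariance.

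Condition on $\Sigma_{j-1}$ and suppose $\kappa(\Sigma_{j-1})\le2$. For a unit vector $x$, the form $x^\top\Sigma_jx$ is a weighted sum of $\tau_jd_{j-1}$ independent $\chi_1^2$ variables. The weights do not depend on $x$ and are within a factor two of each other. Bernstein's inequality and a $1/4$-net [18] give, for large $C_1$,
$$\mathbb P\big(\kappa(\Sigma_j)^4>1+\eta/2\mid\Sigma_{j-1}\big)\le2\cdot9^{d_j}e^{-c_\eta\tau_jd_{j-1}}\le B^{-c_\eta C_1}.$$
Since $\kappa(\Sigma_0)=1$, we get $\kappa(G)^4\le1+\eta/2$ outside an event of probability at most $j^*B^{-c_\eta C_1}$.

To control that event, note that $\kappa(\Sigma_j)\le\kappa(\Sigma_{j-1})\,\kappa(\sum_t\bar Z_t\bar Z_t^\top)$ always. The Wishart matrices on the right are independent across stages. A standard Wishart matrix whose degrees of freedom exceed a large constant times its dimension has $\mathbb E\kappa^8\le C$, by the tail bounds for extreme Gaussian singular values [18, 19]. Thus $\mathbb E\kappa(G)^8\le B^{C}$, with $C$ independent of $C_1$. By Cauchy–Schwarz the exceptional event contributes at most $(j^*B^{C-c_\eta C_1})^{1/2}$, which is at most $\eta/2$ for large $C_1$. ∎

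We fix $\eta$ as a small absolute constant in Section 3.3.

### 3.2 Removing the reserved samples

**Lemma 5.** *Conditionally on the reserved samples, the remaining data have the form*
$$X'_t=AZ'_tR,\qquad y_t=\rho'a^\top Z'_t\nu'+\sqrt{1-\rho'^2}\,\xi'_t,$$
*with $R$ invertible, $\|\nu'\|=1$, and $Z'_t,\xi'_t$ independent standard Gaussians. Moreover $T'\ge T/2$, $\;T'B-P'\ge(TB-P)/2$, and $\mathbb E\rho'^2\ge1/4$. The four objects $G_1$, $G_2$, $G_3$ and $(\rho',\hat s)$ are independent.*

*Proof.* If $P<2T_0B$, then $\rho'=\rho$ and $T'B-P'\ge(T-3T_0)B\ge TB/2$. The other claims are immediate.

Otherwise write $D^\top F=OR$, where the columns of $O$ are an orthonormal basis of the common kernel of the reserved $Z_t$. Put $Z'_t=Z_tO$. The vector $Z_t(\mathrm{Id}-OO^\top)\nu$ is independent of $Z'_t$, so its contribution to the label joins the noise. This gives the stated form with $\rho'=\rho\|O^\top\nu\|$. The kernel is uniformly distributed, so $\mathbb E\rho'^2=\rho^2P'/P\ge1/4$.

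The $G_j$ are independent of each other because their batches are disjoint. Stack the matrices $Z_t$ of the three batches. By Lemma 4, $(G_1,G_2,G_3)$ is a function of the Gram–Schmidt frame of the first $d$ columns of this stack. Multiply the stack on the left by an independent Haar orthogonal matrix. This preserves its joint law with the other five samples, and leaves the kernel and $\hat s$ unchanged. It also makes the frame uniform and independent of both. ∎

### 3.3 The mean

Condition on the reserved samples and drop the primes. Thus $n=TB$, and we put $Q=n-P\ge1$. Write $G=G_1$, $\kappa=\kappa(G)$ and $\mathbf G=\mathrm{Id}_T\otimes G$. Let $Z$ be the $n\times P$ stack of the $Z_t$, and let $\mathcal S$ be its column space.

The matrix $R$ cancels from $K$. We obtain $M=A^{-\top}\tilde MA^\top$, where
$$\tilde M=\sum_{s\neq t}y_sy_t(K_G)_{st},\qquad K_G=\mathbf G^{-1}Z(Z^\top\mathbf G^{-1}Z)^{-1}Z^\top .$$
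The matrix $K_G$ is the projector onto $\mathbf G^{-1}\mathcal S$ along $\mathcal S^\perp$, so it is a smooth function of $\mathcal S$.

Let $O_1$ and $O_2$ be orthonormal bases of $\mathcal S$ and $\mathcal S^\perp$, and define
$$R_1=(O_1^\top\mathbf G^{-1}O_1)^{-1},\qquad R_2=(O_2^\top\mathbf GO_2)^{-1},\qquad\Phi(H)=O_2^\top HO_1 .$$
Then $K_G=\mathbf G^{-1}O_1R_1O_1^\top$ and $\mathrm{Id}-K_G=O_2R_2O_2^\top\mathbf G$. For any $n\times n$ matrix $H$, the derivative of $K_G(e^{xH}Z)$ at $x=0$ is
$$(\mathrm{Id}-K_G)\mathbf G^{-1}H\mathbf GK_G+K_GH^\top(\mathrm{Id}-K_G).$$
Substituting the two formulas gives, for any $H'$,
$$\frac d{dx}\Big|_{x=0}\big\langle H',K_G(e^{xH}Z)\big\rangle=\big\langle\Phi(H'+\mathbf GH'^\top\mathbf G^{-1}),\,R_2\Phi(H)R_1\big\rangle.\tag{4}$$
The maps $Y\mapsto R_2YR_1$ and $U\mapsto GUG^{-1}$ are self-adjoint for the trace inner product. Their eigenvalues lie in $[1/\kappa,\kappa]$.

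Put $\gamma=PQ/((n-1)(n+2))$. We need two moment bounds:
$$\mathbb E\langle\Phi(H),\Phi(H')\rangle=\gamma\langle H,H'\rangle\quad\text{for symmetric traceless }H,H',\tag{5}$$
$$\big(\mathbb E\|\Phi(H)\|_F^4\big)^{1/2}\le6\gamma\|H\|_F^2\quad\text{for all }H.\tag{6}$$
To prove them, take $[O_1,O_2]$ Haar distributed. Each of the $PQ$ entries of $\Phi(H)$ is then $x^\top Hz$ for a uniform orthonormal pair $(x,z)$. For symmetric traceless $H$,
$$\mathbb E(x^\top Hz)^2=\frac{\mathbb E\|Hz\|^2-\mathbb E(z^\top Hz)^2}{n-1}=\frac{\|H\|_F^2}{(n-1)(n+2)},$$
and polarization gives (5). For any $H$,
$$\mathbb E(x^\top Hz)^4\le\frac{3\,\mathbb E\|Hz\|^4}{(n-1)^2}\le\frac{9\|H\|_F^4}{n^2(n-1)^2},$$
and Minkowski's inequality gives (6).

Now fix $U\in\mathbb R^{B\times B}$. For $s\ne t$ let $E_{st}=e_se_t^\top+e_te_s^\top$, and define the symmetric $T\times T$ matrix
$$\Xi_{st}=\tfrac12\langle E_{st}\otimes U,K_G\rangle,\qquad\Xi_{tt}=0 .$$
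Then $\langle U,\tilde M\rangle=y^\top\Xi y$.

With $z=Z\nu$ and $H=E_{st}\otimes aa^\top$ we have $\mathbb E[y_sy_t\mid Z]=\frac{\rho^2}2z^\top Hz$. Since $\Xi$ is invariant under right rotations of $Z$, we may average $\nu$ over an orthonormal basis. This gives
$$\mathbb E[y_sy_t\Xi_{st}]=\frac{\rho^2}{2P}\mathbb E\big[\operatorname{tr}(Z^\top HZ)\,\Xi_{st}\big]=\frac{\rho^2}{2P}\frac d{dx}\Big|_{x=0}\mathbb E\,\Xi_{st}(e^{xH}Z).$$
The last step holds because $\operatorname{tr}H=0$, so that $\operatorname{tr}(Z^\top HZ)$ is the derivative at zero of the log density of $e^{xH}Z$.

Apply (4), sum over $s\ne t$, and use $\alpha=T(T-1)\gamma/P$. The result is
$$\mathbb E[\tilde M\mid\text{reserved samples}]=\alpha\rho^2\,\mathcal M_G(aa^\top),\tag{7}$$
where the linear map $\mathcal M_G$ is defined on symmetric matrices $Y$ by
$$\langle U,\mathcal M_G(Y)\rangle=\frac1{4\gamma}\,\mathbb E_{\mathcal S}\Big\langle\Phi\big(E_{12}\otimes(U+GU^\top G^{-1})\big),\,R_2\Phi(E_{12}\otimes Y)R_1\Big\rangle.\tag{8}$$
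By (5), $\mathcal M_{\mathrm{Id}}(Y)=Y$. By (6), Cauchy–Schwarz and the eigenvalue bounds after (4),
$$\|\mathcal M_G(Y)-Y\|_F\le C(\kappa^2-1)\|Y\|_F.\tag{9}$$

Let $\mathcal M$ be the average of $\mathcal M_G$ over $G$. By Lemma 4, $\mathcal M$ commutes with orthogonal conjugation. Therefore $\mathcal M(aa^\top)$ is a linear combination of $aa^\top$ and $\mathrm{Id}$, with coefficients independent of the unit vector $a$. By linearity, $\mathcal M$ multiplies traceless symmetric matrices by a number $\lambda_0$ and the identity by a number $\lambda_1$.

These are the numbers used in (2). By (9) and Lemma 4 they lie in $[1/2,2]$ once $\eta$ is a small enough absolute constant.

### 3.4 The variance

We keep the same conditioning. Changing the sign of $Z_s$ changes the sign of $\Xi_{st}$, so $\mathbb E\Xi_{st}=0$.

Regard $\Xi_{st}$ as a function on $SO(n)$, by writing $\mathcal S$ as a rotation of a fixed subspace. Formula (4) with skew-symmetric $H$ shows that its gradient has norm at most
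$$\tfrac\kappa2\big\|\Phi\big(E_{st}\otimes(U+GU^\top G^{-1})\big)\big\|_F .$$
Haar measure on $SO(n)$ satisfies $\operatorname{Var}h\le(C/n)\mathbb E\|\nabla h\|^2$ in the Frobenius metric [20]. For centered $h$, applying this to $h$ and $h^2$ gives $\mathbb Eh^4\le(C/n^2)\mathbb E\|\nabla h\|^4$. With (6) we obtain
$$(\mathbb E\,\Xi_{st}^4)^{1/2}\le C\kappa^4\frac\gamma n\|U\|_F^2.\tag{10}$$

Let $J=\mathrm{Id}_T\otimes a^\top$, so that $y=\rho Jz+\sqrt{1-\rho^2}\,\xi$. Put $\Psi=\frac nPJK_{\mathrm{Id}}J^\top$. Given $\mathcal S$, the vector $z$ has a uniform direction in $\mathcal S$ and an independent squared length with law $\chi_n^2$. Since $n(n+2)/(P(P+2))\le(n/P)^2$, the fourth moment formula on the sphere gives
$$\mathbb E[(z^\top J^\top\Xi Jz)^2\mid\mathcal S]\le(\operatorname{tr}\Xi\Psi)^2+2\|\Xi\Psi\|_F^2 .$$
The terms involving noise satisfy
$$\mathbb E[(\xi^\top\Xi Jz)^2\mid\mathcal S]\le\|\Xi\|_F\|\Xi\Psi\|_F,\qquad\mathbb E[(\xi^\top\Xi\xi)^2\mid\mathcal S]=2\|\Xi\|_F^2 .$$
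Split $\Psi$ into its diagonal and off-diagonal parts. Because $\Xi$ has zero diagonal,
$$\mathbb E[(y^\top\Xi y)^2\mid\mathcal S]\le C\|\Xi\|_F^2\sum_{s\ne t}\Psi_{st}^2+C\sum_{s\ne t}\Xi_{st}^2(1+\Psi_{tt}^2).$$

For $s\ne t$, (10) with $G=\mathrm{Id}$ and $U=aa^\top$ gives $(\mathbb E\Psi_{st}^4)^{1/2}\le Cn\gamma/P^2$. A diagonal entry $\Psi_{tt}$ is $n/P$ times a sum of $P$ squared coordinates of a uniform unit vector, so $\mathbb E\Psi_{tt}^4\le C$. Cauchy–Schwarz now yields
$$\mathbb E\langle U,\tilde M\rangle^2\le C\kappa^4\Big(\frac{T^4\gamma^2}{P^2}+\frac{T^2\gamma}n\Big)\|U\|_F^2\le C\kappa^4\alpha^2\Big(1+\frac{BP}{TQ}\Big)\|U\|_F^2.\tag{11}$$

*Proof of Proposition 3.* Restore the primes. The operation in (2) commutes with conjugation, so $\tilde N$ is given by (2) with $\tilde M$ in place of $M$. The bracket in (2) inverts $\mathcal M$ and has norm at most two as a linear map.

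By (7) and the independence in Lemma 5, $\mathbb E\tilde N=\mu aa^\top$, where
$$\mu=\mathbb E\frac{\rho'^2}{\hat s}\ge\frac{(\mathbb E\rho'^2)^2}{\mathbb E[\rho'^2\hat s]}\ge\frac1{16}.$$
By Lemma 5, the last parenthesis in (11) is at most $4V$. Since $\mathbb E\hat s^{-2}=25/3$ and $\mathbb E\kappa^4\le2$, the second moment bound follows.

Finally, the conditional law of $\tilde N$ given the reserved samples depends only on $(G_1,\rho',\hat s)$. Lemma 5 therefore makes $\tilde N,G_2,G_3$ independent. ∎

## 4 Pooling the Sites

Proposition 3 controls each $N$ in the geometry of its own site, and these geometries can differ without bound. Both pooling methods therefore normalize each site by its own covariance estimate. We use two standard facts.

- A family of sets, with membership decided by one polynomial inequality of degree $k$ in $p$ real parameters, has VC dimension at most $Cp\log(2k)$ [21].
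- Suppose a class of functions has an envelope $e$, and its subgraphs have VC dimension at most $p$. Over $q$ independent samples, the expected largest gap between an empirical mean and its expectation is at most $C\sqrt{p\,\mathbb Ee^2/q}$ [22, Theorems 2.6.7 and 2.14.1].

### 4.1 Proof of Theorem 1(iii)

Fix a site and a filter $u$. Let $b=\pm A^\top u/\|A^\top u\|$, with the sign chosen so that $a^\top b\ge0$. Then
$$f(u)=\psi(b)^\top\tilde Nb,\qquad\psi(b)=\frac{G_2b}{b^\top G_2b}.$$
By orthogonal invariance $\mathbb E\psi(b)$ is parallel to $b$. Since $b^\top\psi(b)=1$, it equals $b$. Hence $\mathbb E[f(u)\mid\text{site}]=\mu(a^\top b)^2$. We also have
$$\|\psi(a)a^\top-\psi(b)b^\top\|_F\le C\kappa(G_2)^2\|a-b\|,\qquad\|a-b\|^2\le2\big(1-(a^\top b)^2\big).$$
Apply Proposition 3 conditionally on $G_2$, and then average over the site. This gives
$$\mathbb E[f(w)-f(u)]\ge\ell(u)/16,\qquad\mathbb E\big[(f(w)-f(u))^2\big]\le CV\ell(u).$$

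Call group $j$ bad for $u$ if $\bar f_j(w)-\bar f_j(u)<\ell(u)/32-\epsilon/64$. By Chebyshev's inequality and the choice of $k$, this has probability at most
$$\frac{CV\ell(u)/k}{(\ell(u)/32+\epsilon/64)^2}\le\frac{CV}{k\epsilon}\le\frac18 .$$

The bad events belong to the family $\{\bar f(w)-\bar f(u)<r\}$ indexed by $(u,r)$. After clearing positive denominators, each is a polynomial inequality of degree at most $2k+1$ in $B+1$ parameters. The two facts above then show that $CB\log(2k)$ groups suffice for the following: with probability at least $0.9$, at most a quarter of the groups are bad for any $u$. On this event,
$$\operatorname{median}_j\big[\bar f_j(w)-\bar f_j(u)\big]\ge\ell(u)/32-\epsilon/64\quad\text{for all }u\ne0 .$$
In particular $w$ satisfies (3), so a solution exists. For any solution $\hat w$, taking $u=w$ in (3) gives $\ell(\hat w)/32-\epsilon/64\le\epsilon/64$. Thus $\ell(\hat w)\le\epsilon$, using $CBk\log(2k)$ sites. ∎

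### 4.2 Proof of Theorem 2

Normalize $\|w\|=1$. For $W\succ0$ write $\tilde W=A^\top WA$ and $\mathcal H(W)=\mathbb E[L/\langle\hat\Gamma_2,W\rangle]$.

**The mean.** Orthogonal invariance gives $\mathbb EG_2=\mathbb EG_3=g\,\mathrm{Id}$ for some $g>0$. By Proposition 3,
$$\mathbb E[L\mid\text{site}]=g\mu\,A(\mathrm{Id}-aa^\top)A^\top .$$
Given the site, $L$ is independent of $\hat\Gamma_2$. Jensen's inequality gives $\mathbb E[1/\langle\hat\Gamma_2,W\rangle\mid\text{site}]\ge1/(g\operatorname{tr}\tilde W)$. Therefore
$$\mathcal H(W)\succeq0,\qquad\mathcal H(W)w=0,\qquad\langle\mathcal H(W),W\rangle\ge\frac1{16}\mathbb E_\pi\Big[1-\frac{a^\top\tilde Wa}{\operatorname{tr}\tilde W}\Big].\tag{12}$$

**Concentration.** Consider the functions $\langle L,U\rangle/\langle\hat\Gamma_2,W\rangle$, indexed by $W\succ0$ and $0\preceq U\preceq W$. They have the envelope
$$e=\kappa(G_2)\kappa(G_3)\big(|\operatorname{tr}\tilde N|+\|\tilde N\|_F\big),\qquad\mathbb Ee^2\le CB^2V .$$
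Their subgraphs are the sets $\{\langle L,U\rangle-\langle r\hat\Gamma_2,W\rangle>0\}$. These are halfspaces in the variables $(L,r\hat\Gamma_2)$, so their VC dimension is at most $B(B+1)$. The expected uniform deviation is thus at most $CB^2\sqrt{V/I}$. By Markov's inequality and the assumption on $I$, with probability at least $0.98$ the deviation is at most $\delta/2$ and $I^{-1}\sum_ie_i\le CB\sqrt V$.

The algorithm needs $\lambda_0$ and $\lambda_1$ only approximately. An error $\zeta$ in them changes each of these functions by at most $C\zeta e$. So $\zeta=c\delta/(B\sqrt V)$ adds at most $\delta/2$ to the deviation.

Both numbers are averages over $G$ of (8), with $U=Y$ of unit Frobenius norm and either traceless or proportional to $\mathrm{Id}$. The integrand can be simulated, and its second moment is bounded by (6) and Lemma 4. Hence $C/\zeta^2$ simulations give accuracy $\zeta$ with probability $0.99$.

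On these events, taking $U=W^{1/2}xx^\top W^{1/2}$ for unit vectors $x$ gives
$$-\delta W^{-1}\preceq\widehat{\mathcal H}(W)-\mathcal H(W)\preceq\delta W^{-1}\quad\text{for all }W\succ0.\tag{13}$$

**Termination.** By (13),
$$W_k^{-1}+\mathcal H(W_k)\preceq W_{k+1}^{-1}\preceq(1+2\delta)W_k^{-1}+\mathcal H(W_k).$$
With (12), this shows that the iterates stay positive definite and that $w^\top W_k^{-1}w\le(1+2\delta)^k$.

Let $\Upsilon=I^{-1}\sum_i\|L_i\|/\lambda_{\min}(\hat\Gamma_{2,i})$. Each summand is at most $Ce_i\kappa(\Gamma_i)$, so $\Upsilon\le CB\sqrt V\max_i\kappa(\Gamma_i)$. We have
$$\|\widehat{\mathcal H}(W)\|\le\Upsilon/\operatorname{tr}W\le\Upsilon\,w^\top W^{-1}w .$$
Induction then gives $\|W_k^{-1}\|\le e^{2\delta k}(1+k\Upsilon)$.

If the algorithm does not stop at step $k$, then $\langle\mathcal H(W_k),W_k\rangle\ge8B\delta$ by (13). As $8B\delta\le1$,
$$\det W_{k+1}^{-1}\ge(1+8B\delta)\det W_k^{-1}\ge e^{4B\delta}\det W_k^{-1}.$$
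After $k$ updates, comparing the determinant with the norm gives
$$e^{2\delta k}\le1+k\Upsilon\le(1+\Upsilon/\delta)e^{\delta k}.$$
Hence $k\le\delta^{-1}\log(1+\Upsilon/\delta)$, which proves the bound on the running time.

**Rounding.** Let $W$ be the final iterate, and for a new site put $q=1-a^\top\tilde Wa/\operatorname{tr}\tilde W$. By (12) and (13), $\mathbb E_\pi q\le160B\delta$.

For this site, $x=A^\top\hat w/\sqrt{\operatorname{tr}\tilde W}$ is Gaussian, and $x_1=a^\top x$ has variance $1-q$. Suppose $q\le1/2$. Write the component of $x$ orthogonal to $a$ as $x_1\beta+x'$, with $x'$ independent of $x_1$. Then $(1-q)\|\beta\|^2+\mathbb E\|x'\|^2=q$, and
$$\sin^2\angle(x,a)\le2\|\beta\|^2+2\min\{1,\|x'\|^2/x_1^2\}.$$
The density of $x_1$ is at most one, and $\int_{\mathbb R}\min\{1,r^2/t^2\}\,dt=4r$. Therefore
$$\mathbb E\sin^2\angle(x,a)\le4q+8\sqrt q\le12\sqrt q .$$
The final bound is trivial for $q>1/2$.

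Averaging over the site gives $\mathbb E[\ell(\hat w)\mid W]\le12\sqrt{160B\delta}\le\epsilon/100$, if the constant in $\delta$ is small. Markov's inequality finishes the proof, with total failure probability at most $0.04$. ∎

## 5 Lower Bounds

Both bounds hide the informative pixels under large multiples of the others. In this section $n=TB$.

Fix $1\le m\le P$, and split an $n\times P$ standard Gaussian matrix as $[Z',Z'']$, where $Z''$ has $m$ columns. For $\beta\in\mathbb R^{(P-m)\times m}$, a scalar $\lambda\ne0$ and a unit vector $\nu\in\mathbb R^m$, set
$$R=\begin{pmatrix}\mathrm{Id}&\beta\\0&\lambda\,\mathrm{Id}\end{pmatrix},\qquad\Delta=R^\top R,\qquad v=R^{-1}\binom0\nu .$$
We reveal $\Gamma$ to the estimator. After multiplication by $\Gamma^{-1/2}$, the stacked images are $[Z',\,Z'\beta+\lambda Z'']$. The signal is $w^\top\Gamma^{1/2}Z''_t\nu$, which involves neither $\beta$ nor $\lambda$.

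Let $\Pi$ project onto the orthogonal complement of the column space of $Z'$. Then
$$Z'\beta+\lambda Z''=Z'\big(\beta+\lambda(Z')^+Z''\big)+\lambda\Pi Z'' .$$
Give $\beta$ independent $\mathcal N(0,r^2)$ entries, drawn afresh at each site. A fixed shift changes its law by $o(1)$ in total variation as $r\to\infty$. By dominated convergence, the data of a site are within $o(1)$ in total variation of a randomization, not depending on $w$, of the *reduced data*
$$(\Gamma,\ Z',\ \lambda\Pi Z'',\ y).$$
Below, $I$ is fixed and only finitely many $w$ are considered. We may therefore work with the reduced data, and let $r\to\infty$ after fixing all other parameters.

### 5.1 Proof of Theorem 1(i)

Take $\Gamma=\mathrm{Id}$, $\sigma=0$, $m=1$, $\nu=1$ and $w\in\{e_1,\dots,e_B\}$. For each such $w$, the labels are standard Gaussian and independent of $Z'$. If $n<P$, then $\Pi=0$, so the law of the reduced data does not depend on $w$.

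If $n=P$, then $\Pi$ has rank one. Thus $\lambda\Pi Z''=\lambda\zeta x$, where the unit vector $x$ is determined by $Z'$ and the scalar $\zeta$ is almost surely nonzero. Give $\lambda$ a uniform sign, and let $\log|\lambda|$ be uniform on $[-r',r']$. Multiplying $\lambda$ by a fixed nonzero number changes its law by $o(1)$ in total variation as $r'\to\infty$. So the reduced data are within $o(1)$ of $(\Gamma,Z',\lambda x,y)$, whose law again does not depend on $w$.

For any fixed $u$, the average of $\ell(u)$ over the $B$ choices of $w$ is $1-1/B$. This proves the bound. An estimator that succeeds with probability $0.9$ has expected loss at most $\epsilon+0.1<1/2$, so $I^*(\epsilon)=\infty$. ∎

**Remark.** Suppose the Gaussian covariance need not be separable. Make the bands independent, and apply the construction above to each band separately, so that $n=T$. For $w=e_b$, take $v$ from the construction for band $b$. The same proof shows that when $T\le P$, no fixed number of sites can distinguish $e_1,\dots,e_B$ uniformly over the covariances.

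### 5.2 Proof of Theorem 1(ii)

Put $Q=TB-P$, $m=\min(P,Q)$, $\lambda=1$ and $\sigma^2=w^\top\Gamma w$. Let $\nu$ be uniform on $\{\pm m^{-1/2}\}^m$. The standardized labels are
$$y=\frac{JZ''\nu+\xi}{\sqrt2},\qquad J=\mathrm{Id}_T\otimes a^\top,\qquad a=\frac{\Gamma^{1/2}w}{\|\Gamma^{1/2}w\|}.$$
Let $\mathbb P_a$ be the law of $(Z',\Pi Z'',y)$. We write $h^2=\int(\sqrt p-\sqrt{p'})^2$ for the squared Hellinger distance between densities $p$ and $p'$.

**Lemma 6.** *For all unit vectors $a,a'$, we have $h^2(\mathbb P_a,\mathbb P_{a'})\le C/V$.*

*Proof.* Let $\mathbb P_0$ be the law in which $y$ is replaced by an independent standard Gaussian vector. Condition on $Z'$. Let $O$ be an orthonormal basis of the range of $\Pi$, which has dimension $Q+m\le2Q$.

Given $\nu$, the vectors $y$ and $\operatorname{vec}(O^\top Z'')$ are jointly Gaussian with standard marginals. Their cross-covariance is $S_\nu=(\nu^\top\otimes JO)/\sqrt2$. For an independent copy $\nu'$,
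$$S_\nu S_{\nu'}^\top=x\,\Theta,\qquad x=\nu^\top\nu',\qquad\Theta=\tfrac12J\Pi J^\top\preceq\tfrac12\mathrm{Id}.$$
Gaussian integration shows that the likelihood ratios for $\nu$ and $\nu'$ have inner product $\det(\mathrm{Id}-S_\nu S_{\nu'}^\top)^{-1}$ under $\mathbb P_0$.

Put $\theta=\operatorname{tr}\Theta$. We use $-\log(1-t)\le t+t^2$ for $|t|\le1/2$, then the symmetry of $x$, and then the fact that $\sqrt m\,x$ is sub-Gaussian with parameter one. If $\theta^2/m\le1/6$, the conditional $\chi^2$ divergence satisfies
$$1+\chi^2=\mathbb E\det(\mathrm{Id}-x\Theta)^{-1}\le\mathbb E\big[\cosh(x\theta)e^{x^2\theta^2}\big]\le\mathbb Ee^{3x^2\theta^2/2}\le\Big(1-\frac{3\theta^2}m\Big)^{-1/2}\le1+\frac{3\theta^2}m .$$
Since $h^2\le\min(2,\chi^2)$, the conditional $h^2$ is at most $12\theta^2/m$ for every value of $\theta$.

The range of $\Pi$ is uniformly distributed. Each of the $T$ diagonal entries of $J\Pi J^\top$ therefore has $L^2$ norm at most $2\sqrt3\,Q/n$, and so $\mathbb E\theta^2\le3Q^2/B^2$. Using $m\ge PQ/n$,
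$$h^2(\mathbb P_a,\mathbb P_0)\le\frac{36Q^2}{B^2m}\le\frac{36\,TQ}{BP}.$$
The triangle inequality gives $h^2(\mathbb P_a,\mathbb P_{a'})\le\min\{2,\,144\,TQ/(BP)\}\le C/V$. ∎

We finish with Assouad's argument [23]. Let $w=e_1+\sum_{j\ge2}\omega_je_j$ with signs $\omega_j$, and put $p=13\epsilon/(B-1)$. For each $j\ge2$, a site has type $j$ with probability $p$, and then
$$\Gamma=e_1e_1^\top+e_je_j^\top+\eta\,\mathrm{Id}.$$
All remaining sites have $\Gamma=e_1e_1^\top+\eta\,\mathrm{Id}$. These matrices are diagonal, so the label scale $w^\top\Gamma w$ does not depend on $\omega$.

As $\eta\to0$, the vector $a$ tends to $(e_1+\omega_je_j)/\sqrt2$ at a site of type $j$, and to $e_1$ at the remaining sites. Because the labels are noisy, $\mathbb P_a$ is continuous in $a$ in Hellinger distance. By Lemma 6, flipping one sign $\omega_j$ thus changes the reduced data of a site by at most $Cp/V+o(1)$ in $h^2$.

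Suppose $I\le cBV/\epsilon$. Choosing $c$ and $\eta$ small and then $r$ large, flipping one sign changes the law of all the data by at most $1/5$ in total variation. Under uniform $\omega$, any estimate of $\omega_j$ is then wrong with probability at least $2/5$.

Given $\hat w$, estimate $\omega_j$ by the sign of $\hat w_1\hat w_j$, breaking ties arbitrarily. For some $\omega$, the expected number of errors is at least $0.4(B-1)$. For that $\omega$, there are at least $(B-1)/4$ errors with probability at least $1/5$.

If coordinate $j$ is wrong, the unit vector $b\propto\Gamma^{1/2}\hat w$ at a site of type $j$ satisfies $(b_1+\omega_jb_j)^2/2\le1/2$. The loss at that site is then at least $1/3$ for small $\eta$. Hence, with probability at least $1/5$,
$$\ell(\hat w)\ge\frac p3\cdot\frac{B-1}4=\frac{13\epsilon}{12}>\epsilon .$$
This proves Theorem 1(ii). ∎

## 6 Summary and Future Directions

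For matrix-normal images with arbitrary site-specific covariances and $P\gtrsim B\log B$, the common filter can be learned uniformly exactly when $TB>P$. Above this threshold we determined the minimax number of sites up to a logarithm. That number involves no condition number and stays bounded as the images grow.

Three quantitative questions remain. One is the logarithmic gap in Theorem 1. Another is the range $P/B<T<C_0(\log B+B/P)$, where we have only the lower bound. The third is whether a polynomial-time method can match the tournament, since Theorem 2 reaches the same threshold in $T$ but uses more sites.

Our results are theoretical, and they concern a single linear filter and exactly separable Gaussian images. Extensions to several filters, to nonlinear relations between water extent and discharge, and to approximately separable covariances would bring them closer to satellite data.
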